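# Minimax Time-Variant Priors for Variational Transfer of Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational transfer in reinforcement learning builds a prior from the solutions of earlier tasks. When the law of these solutions drifts, Canonaco et al. use a time-weighted mixture of Gaussians. With $n$ time instants and $d$ parameters, their uniform error bound is at best of order $(\log n/n)^{2/(d+6)}$. We show that, under the same assumptions, a mixture with different weights attains the optimal uniform rate $(\log n/n)^{2/(d+5)}$. For bounded parameters, the same mixture has Kullback–Leibler (KL) risk of order $(n\log n)^{-2/(d+4)}$ at the final time, and no estimator does better. Furthermore, we determine the minimax Hellinger, KL and $\chi^2$ rates, up to constants, for every Hölder smoothness in time and in space. Finally, we give a finite-sample bound on the Bellman error with optimal leading coefficients and a minimax optimal prior term.

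## 1 Introduction

Transfer learning reduces the experience that a reinforcement learning (RL) agent needs by reusing tasks it has already solved. In the variational scheme of [2], the source solutions define a prior over value functions, which is then updated with data from the target task.

In [1], this scheme is extended to a task distribution that changes with time. Theorem 3.6 of [1] proves uniform consistency of a kernel estimator of the prior, and Theorem 4.1 of [1] bounds the Bellman error of the resulting posterior. Two gaps remain. First, the consistency rate is slower than that of the boundary kernels of [3], a loss that [1] accepts in order to keep the prior a mixture of Gaussians. Second, the prior enters the Bellman error through its logarithm, which uniform consistency does not control. The first theorem therefore says little about the bound in the second.

In this paper we close both gaps. Section 3 constructs a mixture of Gaussians on the source solutions that is optimal both uniformly and in KL divergence. It also finds the minimax KL rate for all smoothness levels, with no lower bound on the density. At the final time, where transfer takes place, all temporal smoothness beyond Lipschitz continuity turns out to be worth exactly a factor $\log n$ in sample size. Section 4 carries these rates into the finite-sample analysis. Proofs are in the appendices.

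## 2 Preliminaries

We recall the setting of [1, 2], writing $d$ for the number of parameters.

### 2.1 Reinforcement Learning Background

A task is a Markov decision process with a finite action set $\mathcal A$, discount factor $\gamma\in[0,1)$ and rewards bounded by $R_{\max}$. Value functions are linear, $Q_\theta=\theta^\top\phi$, with $\|\phi(s,a)\|\le\phi_{\max}$ and $\|\theta\|\le\theta_{\max}$. Since Gaussian posteriors have unbounded support, a vector outside this ball represents the value function of its Euclidean projection on the ball.

Transitions $(s,a,r,s')$ are drawn with $(s,a)\sim\nu$. For $\kappa>0$, the mellow temporal difference error is
$$b_\theta=r+\frac\gamma\kappa\log\Big(\frac1{|\mathcal A|}\sum_{a'}e^{\kappa Q_\theta(s',a')}\Big)-Q_\theta(s,a).$$
It satisfies $|b_\theta|\le B:=R_{\max}+2\theta_{\max}\phi_{\max}$. The mellow Bellman error is $\tilde B_\theta(s,a)=\mathbb E[b_\theta\mid s,a]$. With $v(\theta)=\mathbb E_\nu\mathrm{Var}[b_\theta\mid s,a]$, we have
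$$W(\theta):=\mathbb E\,b_\theta^2=\|\tilde B_\theta\|_\nu^2+v(\theta).$$
We let $\theta^*$ be a minimizer of $\|\tilde B_\theta\|_\nu$ over the ball.

### 2.2 Variational Transfer of Value Functions

Let $\hat W(\theta)$ be the average of $b_\theta^2$ over $N$ i.i.d. transitions of the target task. Given a prior $\varpi$ that does not depend on these transitions, the variational posterior $\hat q$ minimizes
$$\mathcal L(q)=\mathbb E_q[\hat W(\theta)]+\frac\psi N D_{KL}(q\|\varpi)\tag{1}$$
over a family containing the isotropic Gaussians. Here $\psi>0$ is a parameter.

We write $\mathcal N_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$. Recall that, for probability densities,
$$H^2(p,q):=\int(\sqrt p-\sqrt q)^2\ \le\ D_{KL}(p\|q)\ \le\ \chi^2(p\|q):=\int\frac{(p-q)^2}{q}.$$

## 3 Time-Variant Density Estimation for Variational Transfer

At each time $t_i=i/n$, $1\le i\le n$, we observe $M_i$ source solutions $\theta_{ij}\in\mathbb R^d$ with density $p(\cdot,t_i)$. We call a function $(\beta,L)$-Hölder if its derivatives of orders $0,\dots,k=\lceil\beta\rceil-1$ are bounded by $L$, and those of order $k$ are Hölder continuous with exponent $\beta-k$ and constant $L$.

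**Assumption 3.1 (Independent sources).** The $\theta_{ij}$ are independent. The $M_i$ are i.i.d., independent of the $\theta_{ij}$, and $0<\mathbb EM_1<\infty$.

**Assumption 3.2 (Smoothness).** Each $p(\theta,\cdot)$ is $(\alpha,L)$-Hölder on $(0,1]$, and each $p(\cdot,t)$ is $(\beta,L)$-Hölder on $\mathbb R^d$.

**Assumption 3.3 (Bounded weights).** $p(\theta,t)=0$ whenever $\|\theta\|>\theta_{\max}$.

The hypotheses of [1, Theorem 3.6] imply the first two assumptions with $\alpha=\beta=2$. The third is the condition of the finite-sample analysis in [1]. Our uniform upper bound does not need it.

**Temporal weights.** Let $\xi_i=\mathbf 1\{M_i\ge1\}$ and $N_0=\sum_i\xi_i$, and write $\theta_i=\theta_{i1}$. For $0<\eta\le\lambda$, put $\Lambda=\log(1+\lambda/\eta)$ and define, on $[0,\lambda]$,
$$w_0(u)=\frac1{\Lambda(\eta+u)},\qquad w(u)=w_0(u)-\frac{12u/\lambda-6}{\lambda^2}\int_0^\lambda x\,w_0(x)\,dx .$$
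Both functions are zero elsewhere. The correction ensures that $\int w=1$ and $\int uw(u)\,du=0$. The weighted sample is the signed measure
$$\hat\mu_{\lambda,\eta}=\frac1{N_0}\sum_i\xi_i\,w(t-t_i)\,\delta_{\theta_i},$$
taken to be zero if $N_0=0$. For $\eta=\lambda$, $w$ is an ordinary boundary kernel. For $\eta\ll\lambda$, the leading weight $w_0$ of a source is roughly inversely proportional to its age.

**The prior for $\alpha=\beta=2$.** Set
$$r_n=\Big(\frac{\log n}n\Big)^{\frac2{d+5}},\qquad\epsilon=(n\log n)^{-\frac2{d+4}},\qquad\sigma=\sqrt\epsilon .$$
With $\mathsf U=[-\frac12,\frac12]^d$, define two signed pilot estimators at each grid time $t$:
$$f(\theta)=r_n^{-d/2}\,\hat\mu_{\sqrt{r_n},\sqrt{r_n}}(\theta+\sqrt{r_n}\,\mathsf U),\qquad g(\theta)=\sigma^{-d}\,\hat\mu_{\sigma,\epsilon}(\theta+\sigma\mathsf U).$$
Let $\mathcal Q$ be the set of mixtures
$$q=c_{-1}\mathcal N_n+c_0\mathcal N_1+\sum_{i:\xi_i=1}c_i\,\mathcal N_\sigma(\cdot-\theta_i)$$
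whose weights are nonnegative, sum to one, and satisfy $c_0\ge\epsilon$. Let $\mathcal G=n^{-d-2}\mathbb Z^d\cap[-n,n]^d$ and
$$S(q)=\max_{\mathcal G}|q-f|,\qquad J(q)=\int\frac{(g-q)^2}q .$$
For a tuning constant $A\ge0$, the estimator is
$$\hat p(\cdot,t)\in\arg\min\big\{J(q):\ q\in\mathcal Q,\ S(q)\le\min_{\mathcal Q}S+Ar_n\big\}.\tag{2}$$
This is a convex program in the weights, and it is always feasible. Between grid times we use the estimator at $\lceil nt\rceil/n$.

Below, $c,C,A_0$ are positive constants. They depend only on $\alpha,\beta,d,L$, the law of $M_1$, the fixed time $t_0$ or $t$ in the statement, and $\theta_{\max}$ when Assumption 3.3 is used. All statements hold for $n$ above a threshold that depends on the same quantities.

**Theorem 3.4 (Uniform and relative consistency of the mixture).** Let Assumptions 3.1 and 3.2 hold with $\alpha=\beta=2$, and fix $t_0\in(0,1]$.

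(i) For every $A\ge0$, with probability at least $1-n^{-2}$,
$$\sup_{\theta\in[-n,n]^d,\ t\in[t_0,1]}|\hat p(\theta,t)-p(\theta,t)|\le(C+A)\Big(\frac{\log n}n\Big)^{\frac2{d+5}} .$$

(ii) If Assumption 3.3 also holds and $A\ge A_0$, then
$$\mathbb E\,D_{KL}\big(p(\cdot,1)\|\hat p(\cdot,1)\big)\le\mathbb E\,\chi^2\big(p(\cdot,1)\|\hat p(\cdot,1)\big)\le C\,(n\log n)^{-\frac2{d+4}} .$$

The proof is in Appendix A. By the Borel–Cantelli lemma, (i) holds almost surely for all large $n$, which is the form of the statement in [1].

For a bandwidth matrix $\mathbf H$, the rate in [1] is $(n|\mathbf H|^{1/2}\lambda)^{-1/2}(\log n)^{1/2}+\mathrm{tr}\,\mathbf H+\lambda$. Optimizing the bandwidths gives the first row below.

| Estimator | Uniform rate | KL rate at $t=1$ | Mixture of Gaussians |
|---|---|---|---|
| [1, Theorem 3.6] | $(\log n/n)^{2/(d+6)}$ | not given | yes |
| Signed boundary kernels, as in [3] | $(\log n/n)^{2/(d+5)}$ | not given | no |
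| Theorem 3.4 | $(\log n/n)^{2/(d+5)}$ | $(n\log n)^{-2/(d+4)}$ | yes |

Part (ii) does not follow from the uniform rate. Densities at uniform distance $r_n$ can have $H^2$ of order $r_n$, which is polynomially larger than the rate in (ii). The next theorem shows that both parts are optimal, and it extends the divergence rate to all smoothness levels.

**Theorem 3.5 (Minimax rates).** Let Assumption 3.1 hold. Fix $\alpha,\beta>0$ and $t\in(0,1]$, and let $\Sigma$ be the class of densities satisfying Assumptions 3.2 and 3.3. Put $a=\min(\alpha,2)$ and
$$\epsilon_n(t)=\begin{cases}(n\log n)^{-\beta/(2\beta+d)}&\text{if }t=1\text{ and }\alpha>1,\\[2pt] n^{-1/(1+d/\beta+1/a)}&\text{otherwise.}\end{cases}$$

(i) There is a probability density $\tilde p$, computed from the sources, with
$$\sup_{p\in\Sigma}\mathbb E\,\chi^2(p(\cdot,t)\|\tilde p)\le C\epsilon_n(t).$$

(ii) If $L\ge L_0(\alpha,\beta,d,\theta_{\max})$, every estimator $\tilde p$ satisfies
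$$\sup_{p\in\Sigma}\mathbb E\,H^2(p(\cdot,t),\tilde p)\ge c\,\epsilon_n(t).$$

(iii) If moreover $\alpha=\beta=2$, every estimator $\tilde p$ satisfies
$$\sup_{p\in\Sigma}\mathbb P\Big(\sup_{\|\theta\|\le\theta_{\max}}|\tilde p(\theta)-p(\theta,t)|\ge c\,r_n\Big)\ge\frac12 .$$

Thus $\epsilon_n(t)$ is the minimax rate for each of $H^2$, $D_{KL}$ and $\chi^2$. The proof is in Appendix B.

The final time is special. For $\alpha=\beta=2$, the rate is $n^{-2/(d+3)}$ at every fixed $t<1$, and $(n\log n)^{-2/(d+4)}$ at $t=1$. The reason is that a nonnegative differentiable function can vanish with nonzero slope only at an endpoint. If a type of task is dying out at $t=1$, sources of age $u$ contribute noise of variance proportional to $u$. The weights $w_0$ are the corresponding inverse-variance weights, and their normalizer $\Lambda$ produces the logarithm.

## 4 Finite Sample Analysis

We now return to the target task. Put $\tau=N^{-1/2}$, and define the cost of a prior $\varpi$ by
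$$\mathcal K(\varpi)=D_{KL}\big(\mathcal N(\theta^*,\tau^2I)\,\|\,\varpi\big).$$

**Theorem 4.1 (Bellman error of the variational posterior).** Fix the target task, the prior, and $\delta\in(0,1)$.

(i) For every $\psi>0$, with probability at least $1-\delta$,
$$\mathbb E_{\hat q}\big[\|\tilde B_\theta\|_\nu^2+v(\theta)\big]\le\|\tilde B_{\theta^*}\|_\nu^2+v(\theta^*)+C_1\sqrt{\frac{\log(2/\delta)}N}+\frac{C_2d+\psi\,\mathcal K(\varpi)}N .$$
Here $C_1,C_2$ depend only on $R_{\max},\theta_{\max},\phi_{\max}$ and $|\mathcal A|$.

(ii) If $\zeta:=B^2/\psi\le1$, then with probability at least $1-\delta$ the same left-hand side is at most
$$(1+7\zeta)\big(\|\tilde B_{\theta^*}\|_\nu^2+v(\theta^*)\big)+\frac\psi N\Big(2\mathcal K(\varpi)+4\log\frac2\delta+\frac{8d}{\theta_{\max}^2}\Big).$$

Compared with [1, Theorem 4.1], part (i) lowers the coefficient of $\|\tilde B_{\theta^*}\|_\nu^2$ from 2 to 1 and also controls $\mathbb E_{\hat q}v(\theta)$. Its proof uses standard tools. The new content of this section is in the next two results.

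In [1], the cost of the prior is left as a function of the realized source solutions. We can evaluate its mean. Suppose that $\theta^*\sim p(\cdot,1)$, independently of the sources. Let $I_N$ be the mutual information between $\theta^*$ and $\theta^*+\tau Z$, where $Z$ is an independent standard Gaussian vector.

**Theorem 4.2 (Optimal cost of the prior).** Let Assumptions 3.1–3.3 hold. The smallest value of $\mathbb E\mathcal K(\varpi)$ over all priors, even those that depend on $p$, is $I_N$. With $\tilde p$ from Theorem 3.5,
$$\mathbb E\,\mathcal K(\tilde p*\mathcal N_\tau)\le I_N+C\epsilon_n(1).$$
For $\alpha=\beta=2$ and $A\ge A_0$, the same bound holds for the finite mixture $\hat p(\cdot,1)*\mathcal N_\tau$.

Conversely, suppose that $L\ge L_0$ and $N\ge C\epsilon_n(1)^{-2/\min(\beta,2)}$. Then every prior computed from the sources satisfies
$$\sup_{p\in\Sigma}\big(\mathbb E\,\mathcal K(\varpi)-I_N\big)\ge c\,\epsilon_n(1).$$

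This also quantifies the comparison with a time-invariant prior. By identity (8) in Appendix C, replacing $\tilde p$ by the time average $\int_0^1p(\cdot,t)\,dt$ gives an excess cost that does not depend on $n$. That excess is positive unless the average equals $p(\cdot,1)$.

The coefficient 1 of $\|\tilde B_{\theta^*}\|^2_\nu$ cannot be lowered, because $v=0$ on deterministic tasks. The coefficient of the variance cannot be lowered either.

**Theorem 4.3 (Necessity of the variance term).** Fix $\gamma,\varsigma\in(0,1)$ and $\kappa>0$. There are $d$ and $v_0>0$ such that, for every $N$, some distribution over tasks has the following properties:

- The tasks share $\nu$ and $\phi$, with $|\mathcal A|=2$, $R_{\max}=\phi_{\max}=1$ and $\theta_{\max}=\sqrt d$.
- Every task has $\|\tilde B_{\theta^*}\|_\nu=0$, and $\mathbb E\,v(\theta^*)=v_0$.
- Every randomized $\hat\theta$ computed from $N$ transitions satisfies $\mathbb E\|\tilde B_{\hat\theta}\|_\nu^2\ge(1-\varsigma)v_0$, even if the learner knows the task distribution.

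The three theorems are proved in Appendix C.

## 5 Related Works

The closest works are [1, 2] and the real-time estimator of [3]. The exponent in Theorem 3.4(i) is the classical one for boundary kernels and local polynomials [3, 4, 7], and Theorem 3.5(iii) is the usual argument for its optimality. Our contribution there is to attain that exponent with a probability mixture on the source solutions, together with the optimal divergence rate. Nonnegative boundary corrections and reweighted kernel estimators were studied for i.i.d. data in [5, 6]. Minimax density estimation under bounded drift is studied in [8], for total variation and squared $L^2$ loss.

It is known from [9] that densities close to zero change the Hellinger rate. For conditional densities, [10] characterizes the KL risk averaged over the covariate, up to logarithmic factors. Our risk is taken at a single time, and our bounds match up to constants. Pointwise rates that depend on the size of the function appear in [11, 12]. In particular, [12, Theorem 3] proves a lower bound $(n\log n)^{-1/2}$ for a nonnegative linear function at an endpoint, in a white noise model. The logarithm in our lower bound has the same origin.

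The upper bound of Theorem 3.5 uses the Le Cam–Birgé method of estimation by tests, in the form of [13], with a statistic of the kind used in [14]. We apply the tests to a signed, weighted sample, and then pass from Hellinger to $\chi^2$ loss by taking a centroid.

Theorem 4.1(ii) follows the PAC-Bayesian argument of [15, 16]. Fast rates for learning a prior from i.i.d. tasks are given in [17]. The variance term can be removed under completeness assumptions or with double sampling [18, 22]. In [18], it is also shown that the Bellman error cannot be minimized from single samples in general. Theorem 4.3 uses the same device, states that are never sampled twice, to find the exact coefficient for linear mellow value functions.

## 6 Discussion and Conclusions

Keeping the prior a mixture of Gaussians on the source solutions does not cost any uniform accuracy under the assumptions of [1]. The KL divergence, which is the loss that enters the transfer bound, has a different minimax rate, and we have determined it for all Hölder exponents.

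Some limits remain. Our estimators use the smoothness exponents, and Theorem 3.4(ii) needs $A$ to be large enough for the class. Program (2) has polynomial size for fixed $d$, but its size is exponential in $d$, and we have run no experiments. Finally, Theorem 4.2 concerns the prior term of the bound, and is not a lower bound on the Bellman error itself.

## Broader Impact

This work is theoretical. Its lower bounds may help practitioners judge how much past tasks can reveal about a changing environment.

## A Proof of Theorem 3.4

Write $\ell=\log n$ and $\pi=\mathbb P(M_1\ge1)>0$. When the time is fixed, $p$ stands for $p(\cdot,t)$. The event $E_0=\{N_0\ge\pi n/2\}$ fails with probability at most $e^{-\pi n/8}$.

We use Bernstein's inequality in the following form. If the $X_i$ are independent, $|X_i|\le b$ and $\sum\mathbb EX_i^2\le V$, then $|\sum(X_i-\mathbb EX_i)|\le\sqrt{2Vx}+2bx$ with probability at least $1-2e^{-x}$.

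The first lemma holds for every $\alpha>0$, with $a=\min(\alpha,2)$.

**Lemma A.1 (Effective sample size).** Let $1/n\le\eta\le\lambda\le t/2$ and $m=n\eta\Lambda$. Suppose that a function $\bar P$ satisfies
$$p(\theta,t-u)\le\bar P(\theta)(1+u/\eta)\quad\text{for all }\theta\text{ and all }u\in[0,\lambda].$$
Let $F$ be bounded and integrable, and let $x>0$. On $E_0$, outside an event of probability at most $2e^{-x}$,
$$\Big|\int F\,d\hat\mu_{\lambda,\eta}-\int Fp\Big|\le C\Big[\Big(\lambda^a+\frac1m\Big)\int|F|+\sqrt{\frac xm\int F^2\bar P}+\frac xm\|F\|_\infty\Big].$$

*Proof.* We have $\log2\le m\le n$ and $w_0(0)=n/m$. Since $uw_0(u)$ is increasing, $\lambda^{-2}\int_0^\lambda uw_0(u)\,du\le w_0(\lambda)$. Hence $|w|\le7w_0$, and the total variation of $w$ on $\mathbb R$ is at most $Cn/m$. Since $w_0$ is a decreasing probability density on $[0,\lambda]$,
$$\frac1n\sum_iw_0(t-t_i)\le1+\frac1m\le3 .$$

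Put $X_i=\xi_i\big(w(t-t_i)F(\theta_i)-\int Fp\big)/(\pi n)$. The difference to be bounded equals $(\pi n/N_0)\sum_iX_i$, and $\pi n/N_0\le2$ on $E_0$.

For the mean, the moment conditions on $w$ and Taylor's formula give
$$\Big|\int w(u)p(\theta,t-u)\,du-p(\theta,t)\Big|\le C\lambda^a .$$
Replacing this integral by $n^{-1}\sum_iw(t-t_i)p(\theta,t_i)$ costs at most $C/m+Cn^{-\min(\alpha,1)}$. The first term comes from the variation of $w$, and the second from the continuity of $p$. Their sum is at most $C(1/m+\lambda^a)$. Therefore $|\sum\mathbb EX_i|\le C(\lambda^a+1/m)\int|F|$.

For the variance, $w_0(u)(1+u/\eta)=n/m$ on $[0,\lambda]$. It follows that
$$w(u)^2p(\theta,t-u)\le49\,\frac nm\,w_0(u)\bar P(\theta).$$
Using also $(\int Fp)^2\le\int F^2\bar P$ and $m\le n$, we obtain $\sum\mathbb EX_i^2\le\frac Cm\int F^2\bar P$. Finally, $|X_i|\le C\|F\|_\infty/m$, and Bernstein's inequality completes the proof. ∎

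For the rest of this appendix, $\alpha=\beta=2$. We put $P=p+\epsilon$ and note that $1/(n\sigma^d)=\ell\epsilon^2$.

**Lemma A.2 (Accuracy of the pilots).** With probability at least $1-n^{-3}$, we have $\max_{\mathcal G}|f-p|\le Cr_n$ at all grid times $t\ge t_0$. Moreover, for every $\theta$,
$$\mathbb E\big[(g-p)^2\mathbf 1_{E_0}\big]\le C\epsilon P,\qquad\mathbb E\big[(g-p)^4\mathbf 1_{E_0}\big]\le C\epsilon^2P^2 .\tag{3}$$

*Proof.* By symmetry, the average of $p$ over $\theta+h\mathsf U$ is $p(\theta)+O(h^2)$. We apply Lemma A.1 to $F=h^{-d}\mathbf 1_{\theta+h\mathsf U}$.

For $f$, take $h=\sqrt{r_n}$ and $\bar P=L$. Then $1/(mh^d)\le Cr_n^2/\ell$. Choose $x=C\ell$, and take a union bound over the polynomially many lattice points and grid times.

For $g$, take $h=\sigma$ and $\bar P=p+L\epsilon$. This is admissible because $p(\theta,t-u)\le p+Lu$. Here $m\asymp n\epsilon\ell$, so $1/(m\sigma^d)\le C\epsilon$. Also $\int F^2\bar P\le C\sigma^{-d}P(\theta)$. On $E_0$ we get $|g-p|\le C(1+x)\sqrt{\epsilon P}$, except with probability $2e^{-x}$. Integrating this tail gives (3). ∎

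Let $\mathcal B$ be the centred ball of radius $\theta_{\max}+1$.

**Lemma A.3 (Existence of good weights).** With probability at least $1-n^{-3}$, for each grid time $t\ge t_0$ there is $q^*\in\mathcal Q$ with
$$|q^*-p|\le C\min\{\epsilon\ell,\sqrt{\epsilon P}\}\quad\text{on }[-n,n]^d .$$
Under Assumption 3.3, it also satisfies $\int_{\mathcal B^c}q^*\le C\epsilon$.

*Proof.* We use importance weights with respect to $\bar p=n^{-1}\sum_ip(\cdot,t_i)$.

The second difference in time is at most $Lu^2$, and $p(\theta,t-2u)\ge0$. Hence $p(\theta,t-u)\ge(p-Lu^2)/2\ge p/4$ for $0\le u\le\frac{t_0}4\sqrt{p/L}$. Summing over these grid times gives $\bar p\ge c\,p^{3/2}$.

Let $\omega=p/\bar p$ on $\{p\ge\epsilon\}$, and $\omega=0$ elsewhere. Then $\omega\le C/\sigma$ and $\omega^2\bar p=\omega p\le C\sqrt p$. Define
$$q^0=\frac1{\pi n}\sum_i\xi_i\,\omega(\theta_i)\,\mathcal N_\sigma(\cdot-\theta_i),\qquad Y=\int q^0 .$$
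Its mean is $\mathbb Eq^0=(p\mathbf 1_{\{p\ge\epsilon\}})*\mathcal N_\sigma=p+O(\epsilon)$. Each summand is at most $C/(n\sigma^{d+1})=C\ell\epsilon^{3/2}$. By Jensen's inequality, the sum of their second moments is at most
$$\frac C{n\sigma^d}\,(\sqrt p*\mathcal N_\sigma)\le C\ell\epsilon^2\sqrt P .$$
Bernstein's inequality with $x=C\ell$ and a union bound give $|q^0-p|\le C\epsilon(1+\ell P^{1/4})$ on $\mathcal G$.

Next, $\mathbb EY=\int_{\{p\ge\epsilon\}}p\le1$. The summands of $Y$, and the sum of their second moments, are at most $C/(n\sigma)\le C\ell\epsilon^2$. In the same way we obtain $|Y-\mathbb EY|\le C\ell\epsilon$.

Under Assumption 3.3, the sum of the second moments is at most $Cn^{-1}\int\sqrt p\le C/n$, and $1-\mathbb EY\le C\epsilon$. In that case
$$|Y-1|\le C\big(\epsilon+\sqrt{\ell/n}+\ell^2\epsilon^2\big)\le C\epsilon .$$

Now put
$$q^*=\epsilon\,\mathcal N_1+(1-\epsilon)\Big[\frac{q^0}{\max(Y,1)}+(1-Y)_+\,\mathcal N_n\Big]\in\mathcal Q .$$
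Since $\mathcal N_n\le\epsilon$, we have $|q^*-q^0|\le C\epsilon+C\ell\epsilon\,q^0$. On $\mathcal G$ we also have $q^0\le CP^{1/4}$. Therefore $|q^*-p|\le C\epsilon(1+\ell P^{1/4})$ on $\mathcal G$.

The function $p$ and all members of $\mathcal Q$ are $Cn^{d+1}$-Lipschitz. Passing from $\mathcal G$ to $[-n,n]^d$ thus changes them by at most $C/n$, and the last bound extends to that cube. It implies the first claim, because $\epsilon\le P\le L+1$ and $\epsilon^{1/4}\ell\le1$.

Under Assumption 3.3, the centres $\theta_i$ have norm at most $\theta_{\max}$. Hence $\int_{\mathcal B^c}q^*\le\epsilon+(1-Y)_++d\sigma^2\le C\epsilon$. ∎

We can now prove Theorem 3.4.

*Proof.* Let $E$ be the intersection of $E_0$ with the events of Lemmas A.2 and A.3. Then $\mathbb P(E^c)\le n^{-2}$.

(i) Since $\epsilon\ell\le r_n$, on $E$ we have $S(q^*)\le A_0r_n$ for a constant $A_0$. Hence $S(\hat p)\le(A_0+A)r_n$, and $|\hat p-p|\le(C+A)r_n$ on $\mathcal G$ at all grid times $t\ge t_0$. Passing to all $\theta\in[-n,n]^d$ and $t\in[t_0,1]$ adds at most $C/n$.

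(ii) Take $t=1$. Every $q\in\mathcal Q$ satisfies $q\ge c\epsilon$ on $\mathcal B$. We claim that, on $\mathcal B$,
$$\frac{(p-q)^2}q\le16\frac{(g-q)^2}q+C\frac{(g-p)^2}P+C\frac{(g-p)^4}{\epsilon P^2}.\tag{4}$$
There are three cases.

- If $q\ge p/4$, then $q\ge cP$. Use $(p-q)^2\le2(g-q)^2+2(g-p)^2$.
- If $q<p/4$ and $g\ge p/2$, then $0\le p-q\le4(g-q)$.
- If $q<p/4$ and $g<p/2$, then $P\le Cp$ and $|g-p|\ge p/2$. The left side is at most $Cp^2/\epsilon$, which the last term dominates.

Outside $\mathcal B$ we have $p=g=0$, so there $(p-q)^2/q=(g-q)^2/q=q$.

On $E$, Lemma A.3 and $q^*\ge c\epsilon$ give $q^*\ge cP$ on $\mathcal B$. For $A\ge A_0$, the mixture $q^*$ is feasible in (2). Consequently
$$J(\hat p)\le J(q^*)\le C\epsilon+C\int_{\mathcal B}\frac{(g-p)^2}P .$$
Integrating (4) with $q=\hat p$ and applying (3) gives $\mathbb E[\chi^2(p\|\hat p)\mathbf 1_E]\le C\epsilon$. On $E^c$ we have $\chi^2(p\|\hat p)\le\int p^2/\hat p\le C/\epsilon$, which contributes at most $Cn^{-2}/\epsilon\le C\epsilon$. ∎

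## B Proof of Theorem 3.5

In this appendix, $\epsilon=\epsilon_n(t)$.

### B.1 Upper bound

Put $h=\epsilon^{1/\beta}$, $\lambda=\epsilon^{1/a}$ and $\varrho^2=\epsilon h^d$. We choose $\eta$ as follows, with $u\in[0,\lambda]$ in each case.

- If $t=1$ and $\alpha>1$, take $\eta=\epsilon$. Then $\Lambda\asymp\ell$ and $p(\theta,t-u)\le p+Lu$.
- If $\alpha\le1$, take $\eta=\lambda$. Then $p(\theta,t-u)\le p+L\epsilon$.
- If $t<1$ and $\alpha>1$, take $\eta=\lambda$. Then $p(\theta,t-u)\le p(\theta,t-u)+p(\theta,t+u)\le2p+C\epsilon$.

In every case, Lemma A.1 applies to $\hat\mu=\hat\mu_{\lambda,\eta}$ with
$$\bar P=C(p+\epsilon),\qquad 1/m\asymp\varrho^2,\qquad\lambda^a+1/m\le C\epsilon .\tag{5}$$

Cover the ball of radius $\theta_{\max}$ by at most $Ch^{-d}$ disjoint cubes of side $h$, and fix one such cube $U$. In the next three lemmas, all integrals and distances $H$ are taken over $U$.

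Let $\mathcal P$ be the set of polynomials $Q$ of degree less than $\beta$ with $\epsilon\le Q\le n$ on $U$. This is a convex body in a space of dimension $D=D(\beta,d)$. Adding a multiple of $\epsilon$ to a Taylor polynomial of $p$ gives $P^*\in\mathcal P$ with
$$p+\epsilon\le P^*\le p+C\epsilon\quad\text{on }U .$$
In particular, $H(p,P^*)\le C\varrho$. Since $H^2$ is continuous and convex in each argument, closed $H$-balls of positive radius in $\mathcal P$ are convex bodies.

Let $\mathcal T$ be a maximal subset of $\mathcal P$ with pairwise distances greater than $\varrho$. It is finite, because $\mathcal P$ is compact.

**Lemma B.1 (Local size of the net).** For $k\ge1$, a ball $\mathcal C\subset\mathcal P$ of radius $k\varrho$ contains at most $(16k^2)^D$ points of $\mathcal T$.

*Proof.* Let $s=1/(16k^2)$ and $Q\in\mathcal T\cap\mathcal C$. The set $(1-s)Q+s\,\mathcal C$ lies in $\mathcal C$. By convexity of $H^2$, its points are within squared distance $s(2k\varrho)^2=\varrho^2/4$ of $Q$. These sets are therefore disjoint for distinct $Q$. Each has volume $s^D\mathrm{vol}(\mathcal C)$, which gives the bound. ∎

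For $Q,Q'\in\mathcal T$, define the antisymmetric statistic
$$T(Q,Q')=\int\frac{Q-Q'}{Q+Q'}\,d\hat\mu-\frac12\int(Q-Q').$$
Let $\mathrm{rad}(Q)=\max\{H(Q,Q'):Q'\in\mathcal T,\ T(Q,Q')\le0\}$, and let $\hat P$ minimize $\mathrm{rad}$ over $\mathcal T$. Put $K=1+H(P^*,\hat P)/\varrho$.

**Lemma B.2 (Hellinger error on a cube).** $\mathbb E[K^8\mathbf 1_{E_0}]\le C$.

*Proof.* Choose $P_0\in\mathcal T$ with $H(P_0,P^*)\le\varrho$. Fix $Q\in\mathcal T$ with $z:=H(P_0,Q)/\varrho\ge1$. Let $F=(P_0-Q)/(P_0+Q)$ on $U$ and $F=0$ elsewhere. Then $|F|\le1$ and
$$\Delta:=\int F^2(P_0+Q)\in[z^2\varrho^2,\,2z^2\varrho^2].$$
We can write
$$T(P_0,Q)=\frac\Delta2+\int F(p-P_0)+\Big(\int F\,d\hat\mu-\int Fp\Big).$$
By the triangle inequality, $\|F\sqrt{P^*}\|_2\le\sqrt\Delta+\varrho\le Cz\varrho$. The Cauchy–Schwarz inequality then gives
$$\Big|\int F(p-P_0)\Big|\le H(p,P_0)\big(\|F\sqrt p\|_2+\|F\sqrt{P_0}\|_2\big)\le Cz\varrho^2,$$
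$$\epsilon\int|F|\le\varrho\,\|F\sqrt{P^*}\|_2\le Cz\varrho^2 .$$
By Lemma A.1 and (5), on $E_0$ and except with probability $2e^{-x}$,
$$T(P_0,Q)\ge\varrho^2\big(z^2/2-Cz-Cz\sqrt x-Cx\big).$$
Take $x=cz^2$ with $c$ small. The right side is then positive for all $z\ge z_0$, where $z_0\ge1$ is a constant.

For $k\ge z_0$, sum over the shells $2^jk\le z<2^{j+1}k$ and use Lemma B.1:
$$\mathbb P\big(E_0,\ \mathrm{rad}(P_0)\ge k\varrho\big)\le\sum_{j\ge0}2\,(16\cdot4^{j+1}k^2)^De^{-c4^jk^2}\le Ce^{-c'k^2}.$$
One of $T(P_0,\hat P)$ and $T(\hat P,P_0)$ is nonpositive. Hence
$$H(P_0,\hat P)\le\max\{\mathrm{rad}(P_0),\mathrm{rad}(\hat P)\}=\mathrm{rad}(P_0).$$
Thus $K\le2+\mathrm{rad}(P_0)/\varrho$, and the moment bound follows. ∎

A small Hellinger distance does not bound the ratio $p/\hat P$. To control this ratio, let $g_U$ be the centroid of the convex body $\mathcal C=\{Q\in\mathcal P:H(Q,\hat P)\le\varrho\}$.

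**Lemma B.3 (Relative error of the centroid).** $\int_U(p-g_U)^2/g_U\le CK^4\varrho^2$.

*Proof.* The Minkowski–Radon theorem [21] states that a convex body in $\mathbb R^D$ with centroid $g_U$ contains $g_U-(Q-g_U)/D$ for each of its points $Q$. Members of $\mathcal C$ are nonnegative on $U$. Therefore $Q\le(D+1)g_U$ on $U$ for all $Q\in\mathcal C$.

By convexity of $H^2$, the polynomial $(1-K^{-2})\hat P+K^{-2}P^*$ belongs to $\mathcal C$. It follows that $p\le P^*\le(D+1)K^2g_U$. The triangle inequality gives $H(p,g_U)\le CK\varrho$. Hence
$$\int\frac{(p-g_U)^2}{g_U}=\int(\sqrt p-\sqrt{g_U})^2\Big(1+\sqrt{p/g_U}\Big)^2\le CK^4\varrho^2 .\qquad∎$$

*Proof of Theorem 3.5(i).* Let $\bar g$ equal $g_U$ on each cube and zero elsewhere. Put $Y=\int\bar g$ and $\tilde p=\bar g/Y$. Let $X$ be the integral of $(p-\bar g)^2/\bar g$ over the union of the cubes.

Lemmas B.2 and B.3 and Minkowski's inequality give
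$$\big(\mathbb E[X^2\mathbf 1_{E_0}]\big)^{1/2}\le Ch^{-d}\varrho^2=C\epsilon .$$
Since $X=\int p^2/\bar g-2+Y$, we have $Y\le2+X$ and
$$\chi^2(p\|\tilde p)=YX-(Y-1)^2\le2X+X^2 .$$
So $E_0$ contributes at most $C\epsilon$ to the risk. On $E_0^c$, we use $\tilde p\ge c\epsilon/n$ on the support of $p$. This event contributes at most $C(n/\epsilon)e^{-\pi n/8}\le C\epsilon$. ∎

### B.2 Lower bounds

We use two standard results [20].

- **Fano's inequality.** Given $k\ge2$ laws with pairwise KL divergences at most $\mathsf k$, every test has average error probability at least $1-(\mathsf k+\log2)/\log k$.
- **The Varshamov–Gilbert bound.** For $k\ge8$, the set $\{0,1\}^k$ contains at least $2^{k/8}$ points at pairwise Hamming distance at least $k/8$.

*Proof of Theorem 3.5(ii) and (iii).* Fix smooth probability densities $f_0,f_1$ with disjoint supports in the ball of radius $\theta_{\max}$. Choose $f_1$ equal to a constant $A_1>0$ on some cube $V$.

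Fix a smooth $G$ supported in the interior of $\mathsf U$, with $\int G=0$ and $\max|G|=1$. Fix a smooth $\Gamma:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\Gamma(0)=1$.

Given an amplitude $\rho$, put $h=\rho^{1/\beta}$ and $\lambda=\rho^{1/\alpha}$. Place $k\asymp h^{-d}$ disjoint cubes of side $h$ in $V$, with centres $z_j$. For $\omega\in\{0,1\}^k$ and $s\in(0,1]$, define
$$p_\omega(\theta,s)=\frac{\mathsf b(s)}2f_1(\theta)+\Big(1-\frac{\mathsf b(s)}2\Big)f_0(\theta)+c_*\rho\,\Gamma\Big(\frac{s-t}\lambda\Big)\sum_j\omega_j\,G\Big(\frac{\theta-z_j}h\Big).$$
Here $c_*\le\min(1,A_1/4)$ is a small constant. The baseline $\mathsf b$ is chosen below. It is a polynomial of degree at most two with bounded coefficients, and $\rho\le\mathsf b\le2$ on $(0,1]$.

Each $p_\omega(\cdot,s)$ is a probability density, and $A_1\mathsf b/4\le p_\omega\le A_1\mathsf b$ on $V$. By the choice of $h$ and $\lambda$, we have $p_\omega\in\Sigma$ when $L\ge L_0$.

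Let $\mathbb P_\omega$ be the law of all the sources, and let $|\omega-\omega'|$ be the Hamming distance. Conditioning on the $M_i$ and using $D_{KL}\le\chi^2$ gives
$$D_{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})\le Cc_*^2\,|\omega-\omega'|\,\Omega,\qquad\Omega:=\rho^2h^d\sum_{i:|t_i-t|\le\lambda}\frac1{\mathsf b(t_i)} .\tag{6}$$

For (ii), take $\rho=\epsilon$ and choose the baseline as follows.

- If $t=1$ and $\alpha>1$, let $\mathsf b(s)=\epsilon+1-s$. The sum in (6) is at most $1/\epsilon+n\log(1+1/\epsilon)\le Cn\ell$.
- Otherwise, let $\mathsf b(s)=\epsilon+(s-t)^2$. The sum is at most $C(1+n\min\{\lambda,\sqrt\epsilon\})/\epsilon\le Cn\epsilon^{1/a-1}$.

In both cases $\Omega\le C$, by the definition of $\epsilon_n(t)$. Since $\mathsf b(t)=\epsilon$,
$$H^2\big(p_\omega(\cdot,t),p_{\omega'}(\cdot,t)\big)\ge c\,c_*^2\,\epsilon h^d\,|\omega-\omega'| .$$
Restrict $\omega$ to a Varshamov–Gilbert set. The squared Hellinger distances are then at least $c\,c_*^2\epsilon$, while the KL divergences in (6) are at most $Cc_*^2k$. For small $c_*$, Fano's inequality shows that selecting the hypothesis nearest to $\tilde p$ fails with probability at least $1/2$ for some $\omega$. When it fails, $\tilde p$ is at least half the minimum separation away from the truth. This proves (ii).

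For (iii), take $\rho=r_n$ and $\mathsf b=1$. Then $\Omega\le Cn\,r_n^{(d+5)/2}=C\ell$. Let $\omega$ range over the $k$ coordinate vectors, and note that $\log k\ge c\ell$. At time $t$, these densities are at uniform distance $c_*r_n$ from each other. For small $c_*$, the same application of Fano's inequality proves (iii). ∎

## C Proofs of Theorems 4.1–4.3

*Proof of Theorem 4.1.* Let $q_0=\mathcal N(\theta^*,\tau^2I)$ and $k=|\mathcal A|+1$.

(i) For a fixed transition, $b_\theta$ is a $\sqrt2$-Lipschitz function of the $k$ values $Q_\theta(s,a)$ and $Q_\theta(s',a')$, $a'\in\mathcal A$. Thus $b_\theta^2=\min(b_\theta^2,B^2)$ is a $2\sqrt2B$-Lipschitz function of these values.

The inequality of [19] states that, for $L'$-Lipschitz functions $F_i$ on Euclidean space and independent random signs,
$$\mathbb E\sup_\theta\sum_i\varepsilon_iF_i(y_i(\theta))\le\sqrt2L'\,\mathbb E\sup_\theta\sum_{i,j}\varepsilon_{ij}y_{ij}(\theta).$$
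In our case, the last expectation is at most $\theta_{\max}\phi_{\max}\sqrt{kN}$. Symmetrization and the bounded differences inequality then give, with probability at least $1-\delta$,
$$\sup_\theta|W-\hat W|\le\Delta_N:=4B^2\sqrt{\frac kN}+B^2\sqrt{\frac{\log(2/\delta)}{2N}} .$$
On this event,
$$\mathbb E_{\hat q}W\le\mathcal L(\hat q)+\Delta_N\le\mathcal L(q_0)+\Delta_N\le\mathbb E_{q_0}W+2\Delta_N+\frac{\psi\,\mathcal K(\varpi)}N.\tag{7}$$

It remains to bound $\mathbb E_{q_0}W$. For $\theta=\theta^*+\tau Z$, the mean distance to the ball is at most
$$\frac{\mathbb E(\|\theta\|^2-\theta_{\max}^2)_+}{2\theta_{\max}}\le\tau+\frac{d\tau^2}{2\theta_{\max}} .$$
Without projection, the perturbation $\tau Z$ changes $b_\theta$ by at most $\sqrt{2k}\,\tau\phi_{\max}$ in mean absolute value. The projection changes it by at most $2\phi_{\max}$ times the distance to the ball. Hence
$$\mathbb E_{q_0}W\le W(\theta^*)+2B\phi_{\max}\Big((2+\sqrt{2k})\,\tau+\frac{d\tau^2}{\theta_{\max}}\Big).$$
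Together with (7), this proves (i).

(ii) For $0\le x\le\zeta\le1$, we have $e^{-x}\le1-(1-\zeta/2)x$ and $e^x\le1+(1+\zeta)x$.

The first inequality, with $x=b_\theta^2/\psi$, gives
$$\mathbb E\exp\Big(\frac N\psi\big[(1-\zeta/2)W(\theta)-\hat W(\theta)\big]\Big)\le1 .$$
Integrate over $\varpi$, and apply Markov's inequality and the bound $\mathbb E_qF\le D_{KL}(q\|\varpi)+\log\mathbb E_\varpi e^F$. With probability at least $1-\delta/2$, for all $q$,
$$(1-\zeta/2)\,\mathbb E_qW\le\mathcal L(q)+\frac\psi N\log\frac2\delta .$$
Now use the second inequality with $x=\mathbb E_{q_0}b_\theta^2/\psi$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\mathbb E_{q_0}\hat W\le(1+\zeta)\,\mathbb E_{q_0}W+\frac\psi N\log\frac2\delta .$$
Since $b_\theta$ is $2\phi_{\max}$-Lipschitz in $\theta$,
$$\mathbb E_{q_0}W\le(1+\zeta)W(\theta^*)+\frac{8\phi_{\max}^2d}{\zeta N}\le(1+\zeta)W(\theta^*)+\frac{2\psi d}{\theta_{\max}^2N}.$$
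Combine the last three bounds with $\mathcal L(\hat q)\le\mathcal L(q_0)$. The claim follows from $(1-\zeta/2)^{-1}\le1+\zeta\le2$ and $(1+\zeta)^3\le1+7\zeta$. ∎

*Proof of Theorem 4.2.* Let $p=p(\cdot,1)$ and $p_\tau=p*\mathcal N_\tau$. Inserting $p_\tau$ in the logarithm that defines $\mathcal K$ gives the standard identity
$$\mathbb E_{\theta^*}\mathcal K(\varpi)=I_N+D_{KL}(p_\tau\|\varpi).\tag{8}$$
The minimum is therefore $I_N$, attained at $\varpi=p_\tau$. By data processing, $D_{KL}(p_\tau\|q*\mathcal N_\tau)\le D_{KL}(p\|q)$ for every density $q$. The upper bounds now follow from Theorems 3.4(ii) and 3.5(i).

For the converse, let $\beta'=\min(\beta,2)$. We have $|p-p_\tau|\le C\tau^{\beta'}$, and $(p-p_\tau)_+$ vanishes outside the ball of radius $\theta_{\max}$. Thus
$$H^2(p,p_\tau)\le\|p-p_\tau\|_1=2\int(p-p_\tau)_+\le C\tau^{\beta'} .$$
The triangle inequality gives
$$D_{KL}(p_\tau\|\varpi)\ge H^2(p_\tau,\varpi)\ge\tfrac12H^2(p,\varpi)-C\tau^{\beta'} .$$
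Apply Theorem 3.5(ii) to $\varpi$. When the constant in the condition on $N$ is large enough, the last term is at most half of the resulting lower bound. ∎

*Proof of Theorem 4.3.* Put $\iota=\varsigma/5$ and $\mathsf c(x)=\kappa^{-1}\log\cosh(\kappa x)$. Let $\vartheta=\mathsf c(1)-\mathsf c(1-\iota)\in(0,1]$. Choose integers $d\ge1/\iota$ and $k\ge N^2/\iota$.

The actions are $\pm1$. The states are $x_i$ and $x_i'$ for $i\le d$, the states $z_j$ for $j\le k$, and the points $e$ of the unit sphere in $\mathbb R^d$. The feature $\phi(x_i',a)$ is $a$ times the $i$-th coordinate vector, and $\phi(e,a)=\vartheta e$. All other features vanish. The law $\nu$ puts mass $\frac1{2d}$ on each $x_i$ and $\frac1{2k}$ on each $z_j$, with uniform actions.

To draw a task, take $\theta^*$ uniform on $\{\pm1\}^d$ and $e_1,\dots,e_k$ uniform on the sphere, all independent. Under either action, the transitions are as follows.

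- The state $x_i$ moves to $x_i'$ with reward $-\gamma\mathsf c(1)$.
- The state $z_j$ moves with reward zero to $e_j$ or to its reflection in the hyperplane orthogonal to $\theta^*$, each with probability $1/2$.
- The other states are absorbing, with reward zero.

Let $\Pi$ be the orthogonal projection on that hyperplane. For $\|\theta\|\le\sqrt d$, with coordinates $\theta^{(i)}$,
$$\tilde B_\theta(x_i,a)=\gamma\big(\mathsf c(\theta^{(i)})-\mathsf c(1)\big),\qquad\tilde B_\theta(z_j,a)=\gamma\vartheta\langle\Pi\theta,e_j\rangle .$$
Hence $\|\tilde B_{\theta^*}\|_\nu=0$. Also $v(\theta^*)=\frac{\gamma^2\vartheta^2}{2k}\sum_j\langle\theta^*,e_j\rangle^2$. Its mean is $v_0:=\gamma^2\vartheta^2/2$, which does not depend on $N$.

With probability at least $1-\iota$, no $z_j$ is sampled twice. Condition on any sequence of sampled state-action pairs with this property. The observed successors of the $z_j$ are then independent and uniform on the sphere, whatever $\theta^*$ is. So $\hat\theta$ is independent of the pair formed by $\theta^*$ and the unsampled $e_j$.

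For fixed $\theta$, we have $\mathbb E\langle\Pi\theta,e_j\rangle^2=(1-1/d)\|\theta\|^2/d$. At least $(1-\iota)k$ of the $z_j$ are unsampled. Given that the projected output is $\theta$, the expected squared Bellman error is therefore at least
$$\frac{\gamma^2}{2d}\sum_{i=1}^d\Big[\big(\mathsf c(\theta^{(i)})-\mathsf c(1)\big)^2+\vartheta^2(1-\iota)^2(\theta^{(i)})^2\Big].$$
If $|\theta^{(i)}|\le1-\iota$, the first term in the bracket is at least $\vartheta^2$. Otherwise, the second is at least $\vartheta^2(1-\iota)^4$. Removing the conditioning gives
$$\mathbb E\|\tilde B_{\hat\theta}\|_\nu^2\ge(1-\iota)^5v_0\ge(1-\varsigma)v_0 .\qquad∎$$
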